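\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\operatorname{L}}
\newcommand{\KK}{\operatorname{K}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\mathfrak{Re}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}

\title[Complex chaos with constant carr\'e du champ]{Non-Gaussian complex Markov chaos with constant carr\'e du champ}
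\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an ergodic Markov diffusion generator with discrete spectrum, on a branched surface, which has a bounded, circularly symmetric, chaotic eigenfunction $F$ with $\Gamma(F,F)=1$. The additional term $\Gamma(F,\overline F)$ in Campese's bound for complex Gaussian approximation can therefore not be removed on Markov chaos, although it can for circularly symmetric elements of a Wiener chaos. In our example this term is a sum of two eigenfunctions, which is the least possible number. We also obtain uncorrelated chaotic pairs whose components are asymptotically Gaussian and have equal moduli. Hence the Peccati--Tudor Theorem fails on ergodic Markov chaos when the ratio of the eigenvalue to the spectral gap is allowed to grow.
\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Nualart and Peccati~\cite{NP05}, a normalized sequence in a fixed Wiener chaos is asymptotically Gaussian as soon as its fourth moments tend to three. Peccati and Tudor~\cite{PT05} showed that for vectors with converging covariances it suffices to check this for each component. The proofs in~\cite{NO08,NP09} deduce from the moment condition that the carr\'e du champ $\Gamma(F,F)$ is almost constant, and this alone forces a real eigenfunction to be almost Gaussian. Ledoux~\cite{Led12} and Azmoodeh, Campese and Poly~\cite{ACP14} carried the argument over to chaotic eigenfunctions of general diffusion generators, and vectors were treated in~\cite{CNPP16}.

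The complex theory is due to Campese~\cite{Cam15}. If $\LL F=-F$ and $Z$ is standard complex Gaussian, his Theorem~4.4 bounds the Wasserstein distance by
\begin{equation}\label{eq:campese}
d_W(F,Z)\le 2\left(\int_E|\Gamma(F,F)-1|^2\dd\mu+\int_E|\Gamma(F,\overline F)|^2\dd\mu\right)^{1/2}.
\end{equation}
As he points out in Remark~4.5, the second $\Gamma$-term has no counterpart in the real bound. For chaotic vectors, his Theorem~4.6 gives a bound in terms of moments, which include the mixed moments $\int_E|F_jF_k|^2\dd\mu$.

For circularly symmetric complex Wiener--It\^o integrals, both the second $\Gamma$-term and the mixed moments are superfluous. In terms of contractions, this was shown by Chen, Chen and Liu~\cite[Theorems~3.1 and~3.8]{CCL23}, who have since obtained optimal rates for a single integral~\cite{CCL26}. On the other hand, the eigenfunction $\me^{\mi\vartheta}$ on the circle shows that the second term is needed without the chaos property, and Gaussian mixtures show that mixed moments are needed without ergodicity. This leaves the case of chaotic eigenfunctions of ergodic generators. There, the Peccati--Tudor property is stated under an additional hypothesis in~\cite[Proposition~3.5]{CNPP16} and~\cite[Proposition~4.9]{Cam15}. We know of no earlier example in which either simplification fails.

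In this paper we give such examples. Theorem~\ref{thm:exact} provides a circularly symmetric chaotic eigenfunction for which the first term in~\eqref{eq:campese} vanishes, but which is bounded and hence not Gaussian. Its second $\Gamma$-expression is a sum of two eigenfunctions, and Proposition~\ref{prop:one} shows that one is not enough. In Theorem~\ref{thm:limit}, the first term tends to zero while the second tends to its largest possible value. The same theorem gives uncorrelated chaotic pairs with $|F_1|=|F_2|$ whose components converge to $Z$ with all moments. Thus no bound in terms of covariances and non-mixed moments can hold uniformly over generators and eigenvalues, as Campese's bound does.

Both theorems come from one construction. It yields bounded, almost Gaussian eigenfunctions with eigenvalue $-1$ whose quadratic expressions have spectrum in $[-2+2\sigma,0]$, for small $\sigma\ge0$. In the terminology of~\cite{BCLT19}, the chaos grade is then at most $2-2\sigma$. Grades below two occur in that paper for heavy-tailed Pearson diffusions, which suggested the parameter $\sigma$, but those generators have continuous spectrum. We reduce the chaos property to a system of ordinary differential equations on a graph, with the usual gluing conditions for diffusions on graphs (see~\cite{FW93}). The system is solved with the implicit function theorem and the retraction argument of Wa\.zewski~\cite{Waz47}.

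There are two restrictions. Our state spaces are built from branched surfaces, which the hypotheses of~\cite{Cam15} allow, and are not manifolds. Moreover, in Theorem~\ref{thm:limit} the eigenvalue becomes large compared with the spectral gap, so that the Peccati--Tudor property for a fixed eigenvalue of a fixed generator is not decided here.

Section~\ref{s:prelim} fixes the setting and treats two cases in which the second $\Gamma$-term is superfluous. The generators are constructed in Section~\ref{s:gen}, and Section~\ref{s:main} contains the main results.

\section{Preliminaries}\label{s:prelim}

\subsection{Complex Markov chaos}

We use the setting of~\cite[Section~3]{Cam15}. Thus $\LL$ is a symmetric Markov generator on a Polish probability space $(E,\mu)$, extended by linearity to complex functions, and $-\LL$ has discrete spectrum $0=\lambda_0<\lambda_1<\dots$. The carr\'e du champ
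\[
2\Gamma(F,H)=\LL(F\overline H)-F\LL\overline H-\overline H\LL F
\]
acts on a set $\mathcal A_0$ which is dense in every $L^p$, $p<\infty$, and on which the diffusion property holds. We call $\LL$ \emph{ergodic} if its kernel consists of the constants. Note that $|\Gamma(F,\overline F)|\le\Gamma(F,F)$ by Cauchy--Schwarz. A complex random variable is \emph{circularly symmetric} if its law is invariant under rotations. Throughout, $Z$ is a circularly symmetric Gaussian variable with $\operatorname{E}|Z|^2=1$.

\begin{definition}\label{def:chaos}
A vector of eigenfunctions $F_1,\dots,F_d\in\ker(\LL+\lambda_p\Id)$ is \emph{chaotic} if all products $F_jF_k$ and $F_j\overline F_k$ lie in $\bigoplus_{\lambda_r\le2\lambda_p}\ker(\LL+\lambda_r\Id)$.
\end{definition}

This is~\cite[Definition~3.2]{CNPP16}, applied to real and imaginary parts. In~\cite[Definition~4.1]{Cam15} the sum runs over $r\le2p$, and the subsequent proofs identify $\lambda_r$ with $r$. The two definitions agree if $\lambda_{2p}=2\lambda_p$, and we will say explicitly when our examples have this property.

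\subsection{Two cases in which one $\Gamma$-term suffices}

Given $F$ and $\alpha\in\mathbb R$, put $X_\alpha=\sqrt2\,\re(\me^{\mi\alpha}F)$. Then
\begin{equation}\label{eq:real}
\Gamma(X_\alpha,X_\alpha)=\Gamma(F,F)+W_\alpha,\qquad W_\alpha=\re\big(\me^{2\mi\alpha}\Gamma(F,\overline F)\big).
\end{equation}
The first statement is a variant of~\cite[Theorem~3.1]{CCL23} which does not depend on the order.

\begin{proposition}\label{prop:wiener}
Let $F$ be an eigenfunction of the Ornstein--Uhlenbeck generator with $\int_EF^2\dd\mu=0$. Then $\int_E|\Gamma(F,\overline F)|^2\dd\mu\le2\Var\Gamma(F,F)$.
\end{proposition}

\begin{proof}
Each $\Gamma(X_\alpha,X_\alpha)$ is the sum of the squared partial derivatives of $X_\alpha$, which are real multiple integrals. The squares of any two real multiple integrals have nonnegative covariance~\cite{UZ89}. Therefore
\[
0\le\Cov\big(\Gamma(X_\alpha,X_\alpha),\Gamma(X_{\alpha+\pi/2},X_{\alpha+\pi/2})\big)=\Var\Gamma(F,F)-\Var W_\alpha .
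\]
Add these inequalities for $\alpha=0$ and $\alpha=\pi/4$, and note that $\Gamma(F,\overline F)$ is centered.
\end{proof}

\begin{proposition}\label{prop:one}
Assume that $\LL F=-F$, that $\Gamma(F,F)=1$ and that $\Gamma(F,\overline F)\in\ker(\LL+\nu\Id)$ for some $\nu\in(0,2)$. Then $F$ has the law of $Z$.
\end{proposition}

\begin{proof}
Fix $\alpha$ and write $X=X_\alpha$, $W=W_\alpha$, so that $|W|\le1$. Truncation and integration by parts give $\int X^{2k}\dd\mu\le2(2k-1)\int X^{2k-2}\dd\mu$. Thus $X$ has all exponential moments and, as $\LL$ is closed,
\[
\LL\me^{tX}=\big(t^2(1+W)-tX\big)\me^{tX}\quad\text{in }L^2.
\]
Let $\phi(t)=\int\me^{tX}\dd\mu$, and let $a(t)$ and $v(t)$ be the mean and variance of $W$ under $\me^{tX}\mu/\phi(t)$. Integrating the last identity against $1$ and against $W$, we get
\[
\phi'=t(1+a)\phi\qquad\text{and}\qquad ta'=\nu a+t^2v.
\]
So $|t|^{-\nu}a(t)$ is a nondecreasing function of $|t|$ on both half-lines. It tends to zero at infinity, whence $a\le0$. Since $a(0)=0$, this forces $a(t)=O(t^2)$, and $|t|^{-\nu}a(t)$ tends to zero at the origin as well. Hence $a=0$ and $\phi(t)=\me^{t^2/2}$, for every $\alpha$.
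\end{proof}

If $\LL$ is ergodic and $F$ is chaotic with $\LL F=-F$ and $\int_EF^2\dd\mu=0$, then $\Gamma(F,\overline F)=\frac12(\LL+2\Id)F^2$ is a finite sum of eigenfunctions with eigenvalues in $(-2,0)$. A non-Gaussian example with $\Gamma(F,F)=1$ thus needs at least two summands.

\section{Diffusion generators on branched surfaces}\label{s:gen}

\subsection{Networks}

We will take $F=\sqrt s\,\me^{\mi\vartheta}$, and the two summands will be $F^2g_1$ and $F^2g_2$, where $g=(g_1,g_2)$ lives on a graph above the $s$-axis. Given parameters $\sigma,\varepsilon_1,\varepsilon_2$ and real functions $g_1,g_2$ and $m>0$ of $s\ge0$, write
\[
G=g_1+g_2,\qquad \tau=1+(G+2\sigma)s,\qquad T=s\tau m,
\]
and consider the system
\begin{equation}\label{eq:sys}
T'=\big(1-(1-\sigma)s\big)m,\qquad (s^2Tg_j')'=(\varepsilon_j-G)g_j\,s^2m\quad(j=1,2).
\end{equation}
Where $\tau>0$, it is equivalent to
\begin{equation}\label{eq:sys2}
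\Big(\log\frac Ts\Big)'=-\frac{1+\sigma+G}{\tau},\qquad
sg_j''+3g_j'=\frac{s(1+\sigma+G)g_j'+(\varepsilon_j-G)g_j}{\tau}.
\end{equation}
In particular, the equation for $g$ does not involve $T$. If $\Phi_j$ denotes its right hand side, a solution which is regular at zero satisfies $g_j'(s)=\int_0^1r^2\Phi_j(rs)\dd r$. As an equation for $g'$, this is a contraction on a ball of bounded holomorphic functions on a small disc. So there is a unique analytic solution with given $g(0)$ and $m(0)$, and it depends smoothly on these values and on the parameters.

\begin{definition}\label{def:net}
Let $0\le\sigma\le1/4$ and $0<\varepsilon_2<\varepsilon_1<1/4$. Consider a finite connected graph whose edges are bounded intervals of the $s$-axis, glued at \emph{vertices}, where they share a positive value of $s$. All free ends but one lie at $s=0$ and are called \emph{centres}. The remaining one is the open end of an interval $[s_*,s_\infty)$ with $s_*\ge4$, the \emph{tail}. A \emph{network} is such a graph with a solution of~\eqref{eq:sys} on each edge, smooth up to centres and vertices, such that:
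\begin{enumerate}[(i)]
\item at each vertex, $g$ is continuous, and $T$ and $Tg'$ are \emph{conserved}: their sums over the edges on the left and over the edges on the right agree;
\item $\tau>0$ and $sG\le1/2$ everywhere;
\item $g$ and $g'$ are bounded on the tail, and $\tau\to0$ as $s\to s_\infty$.
\end{enumerate}
\end{definition}

\subsection{The generator of a network}

Let $E$ be the product of the graph with a circle $\{\vartheta\}$, where the circle over each centre is collapsed to a point. It is a finite union of discs and annuli, each parametrized by $F=\sqrt s\,\me^{\mi\vartheta}$. Let $\mu$ be the normalization of $m\dd s\dd\vartheta$, and put
\[
\Gamma(f,f)=2s\tau\,|\partial_sf|^2+\frac{1-sG}{2s}\,|\partial_\vartheta f|^2,\qquad \mathcal E(f)=\int_E\Gamma(f,f)\dd\mu .
\]
The domain of $\mathcal E$ consists of all $f\in L^2(\mu)$ with $\mathcal E(f)<\infty$ which are locally $H^1$ on each piece and have matching traces over the vertices.

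\begin{proposition}\label{prop:gen}
The operator $\LL$ associated with $\mathcal E$ is an ergodic symmetric Markov diffusion generator with compact resolvent. The function $F$ is bounded, circularly symmetric and belongs to $\mathcal A_0$. With $\varepsilon_0=0$ and $g_0=1-g_1/\varepsilon_1-g_2/\varepsilon_2$, we have
\begin{gather}
\LL F=-F,\qquad \Gamma(F,F)=1+\sigma|F|^2,\qquad \Gamma(F,\overline F)=(G+\sigma)F^2,\label{eq:gamma}\\
\LL|F|^2=2-2(1-\sigma)|F|^2,\qquad \LL(F^2g_j)=-2(1-\sigma-\varepsilon_j)F^2g_j\label{eq:squares}
\end{gather}
for $j=0,1,2$. In particular, $F^2$ and $|F|^2$ have spectrum in $[-2+2\sigma,0]$.
\end{proposition}

\begin{proof}
On the tail we use the variable $t=\int_{s_*}^s\dd r/\tau$, which ranges over $[0,\infty)$ by (iii), and denote $t$-derivatives by dots. Then
\[
m\dd s=\frac Ts\dd t,\qquad s\tau|\partial_sf|^2m\dd s=\frac T\tau|\dot f|^2\dd t,\qquad \dot T=\Big(\frac1s-1+\sigma\Big)T\le-\frac T2 .
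\]
In particular the total mass is finite. In the coordinate $F\in\mathbb R^2$, the form $\Gamma$ has the matrix $\frac12(1-sG)\Id+(G+\sigma)FF^{T}$, with eigenvalues $\tau/2$ and $(1-sG)/2$. It is thus smooth and uniformly elliptic on each piece, away from the end of the tail. Hence $\mathcal E$ is a closed Dirichlet form, and it vanishes only on constants because $E$ is connected.

Let $\mathcal A_0$ be the set of $f\in\operatorname{dom}\LL$ for which $f$, $\LL f$ and $\Gamma(f,f)$ are bounded. It contains the smooth functions supported inside a piece, so it is dense in every $L^p$, $p<\infty$. For real $f_1,\dots,f_n\in\mathcal A_0$, smooth real $\chi$ and real $h$ in the form domain, the chain rule gives
\[
\mathcal E(\chi(f),h)=\sum_i\mathcal E\big(f_i,h\,\partial_i\chi(f)\big)-\sum_{i,k}\int_Eh\,\partial_{ik}\chi(f)\Gamma(f_i,f_k)\dd\mu .
\]
Thus $\chi(f)\in\mathcal A_0$, the diffusion property holds, and $\Gamma$ is the carr\'e du champ.

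To prove compactness, let $h(t_0)=0$. Integration by parts yields
\[
\frac12\int_{t_0}^{t_1}|h|^2T\dd t\le-\int_{t_0}^{t_1}|h|^2\dot T\dd t\le2\int_{t_0}^{t_1}|h\dot h|T\dd t,
\]
so that $\int_{t_0}^\infty|h|^2T\dd t\le16\int_{t_0}^\infty|\dot h|^2T\dd t$. Let $f_{t_0}$ be obtained from $f$ by replacing $f(t,\vartheta)$ with $f(t_0,\vartheta)$ for $t>t_0$. It follows that
\[
\|f-f_{t_0}\|_2^2\le 2\,\mathcal E(f)\sup_{t\ge t_0}\tau .
\]
The map $f\mapsto f_{t_0}$ from the form domain to $L^2$ is compact, by Rellich's theorem and the compactness of traces. As $\tau\to0$, the embedding of the form domain is a norm limit of compact maps.

On each piece, the generator is given by
\[
\LL f=\frac2m\partial_s(T\partial_sf)+\frac{1-sG}{2s}\partial_\vartheta^2f
=2s\tau\,\partial_s^2f+2\big(1-(1-\sigma)s\big)\partial_sf+\frac{1-sG}{2s}\partial^2_\vartheta f .
\]
Substitution gives~\eqref{eq:gamma}, the first identity in~\eqref{eq:squares} and, for $h=h(s)$,
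\[
\LL(F^2h)=2F^2\Big(\frac{(s^2Th')'}{s^2m}+(G-1+\sigma)h\Big).
\]
Since $g_0$ satisfies the second equation in~\eqref{eq:sys} with $\varepsilon_0=0$, the other identities follow.

It remains to see that $F$ and $F^2g_j$ lie in the domain. Let $f$ be one of them and integrate $\mathcal E(f,h)$ by parts, for $h$ in the form domain. The function $f$ is smooth at the centres, and the terms at the vertices cancel by (i). The term at level $t$ of the tail is $O(T\int|h(t,\vartheta)|\dd\vartheta)$, as $\partial_sf$ is bounded there. This quantity is integrable in $t$, so it tends to zero along a sequence.
\end{proof}

\subsection{Existence of networks}

For $g=0$ and $\sigma=0$ on the whole half-line, $\LL$ is the Ornstein--Uhlenbeck generator of the plane. Small solutions which do not explode behave like $g_j\approx\gamma_js^{-\varepsilon_j}$ for large $s$. If $\gamma_2<0$, then $\tau$ will therefore reach zero. Our task is to produce this sign by attaching light edges to the half-line.

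Let $M(a,b;s)=\sum_n\frac{(a)_n}{(b)_n}\frac{s^n}{n!}$ be Kummer's function, and put
\[
\psi_\varepsilon=M(\varepsilon,3;\cdot),\qquad k_\varepsilon=s^2\psi_\varepsilon''+2s\psi_\varepsilon'+\psi_\varepsilon .
\]
As $s\psi_\varepsilon''+(3-s)\psi_\varepsilon'=\varepsilon\psi_\varepsilon$, every solution of~\eqref{eq:sys} with $\sigma=0$ satisfies
\begin{equation}\label{eq:green}
\Big(s^2T\big(g_j\psi_{\varepsilon_j}'-g_j'\psi_{\varepsilon_j}\big)\Big)'=g_j\,G\,k_{\varepsilon_j}\,s^2m .
\end{equation}
The differentiated quantity is conserved at vertices. We shall make the integral of the right hand side over the attached edges negative for $j=2$. To begin with, consider the \emph{scalar equation}, that is,~\eqref{eq:sys} with $\sigma=0$, $g_2=0$ and $\varepsilon_1=\varepsilon$.

\begin{lemma}\label{lem:discs}
For some $\varepsilon\in(0,1/4)$, the scalar equation has two solutions $G_A$, $G_B$, regular at zero and with $m(0)=1$, with the following properties. They are positive up to simple zeros $z_B>z_A>4$ and satisfy $sG<1/4$ up to these zeros, $G_A(0)>G_B(0)$, and $R_A<R_B$, where for each of the two solutions
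\[
N=\int_0^zG^2s^2m\dd s,\qquad R=\frac1N\int_0^zG^2k_\varepsilon\,s^2m\dd s .
\]
\end{lemma}

\begin{proof}
First let $\varepsilon=0$, and let $G(0)=b>0$ be small. Let $[0,z)$ be the largest subinterval of $[0,b^{-1/2})$ on which the solution exists and is positive. There
\begin{equation}\label{eq:slope}
-G'(s)=\frac1{s^2T(s)}\int_0^sG^2r^2m\dd r>0,
\end{equation}
so $G\le b$ and $1\le\tau\le2$. By~\eqref{eq:sys2}, the derivative of $\log(T\me^s/s)$ is $(s-1)G/\tau$, whose modulus has integral at most $2$. Thus $T/(s\me^{-s})$ and $m/\me^{-s}$ lie between positive absolute constants, and the solution does not blow up at $z$.

By~\eqref{eq:slope}, $G'=O(b^2)$ on bounded intervals. Hence $z\to\infty$ and $G/b\to1$ locally uniformly as $b\to0$. For $s\ge1$, it follows that $-G'\ge cb^2s^{-3}\me^s$ with an absolute $c>0$. Since $G$ decreases by at most $b$, we get $z=O(\log(1/b))$. So $z<b^{-1/2}$ is a zero of $G$, it is simple by~\eqref{eq:slope}, and $sG\le bz\to0$.

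For fixed $b$ the simple zero persists for small $\varepsilon>0$. As $k_0=1$,
\[
\lim_{\varepsilon\to0}\frac{R-1}{\varepsilon}=\frac{\int_0^z(G/b)^2\,\ell\,s^2m\dd s}{\int_0^z(G/b)^2s^2m\dd s},\qquad
\ell=\partial_\varepsilon k_\varepsilon\big|_{\varepsilon=0}=\sum_{n\ge1}\frac{2(n^2+n+1)}{n\,(n+2)!}s^n,
\]
where the integrals refer to the solution with $\varepsilon=0$. The denominator is bounded as $b\to0$. The numerator tends to infinity by Fatou's lemma, because $\int_0^\infty\ell s^2\me^{-s}\dd s=\infty$. It now suffices to choose $G_A(0)$ small, then $G_B(0)$ much smaller, and finally $\varepsilon$ small.
\end{proof}

Fix these solutions, and fix $x\in(0,1)$ with $R_A<\frac{1-x}{1+x}R_B$. The graphs of $G_A$ and $G_B$ meet at some $\beta\in(0,z_A)$. They do so transversally, since both functions solve the same second order equation. Fix also $\alpha\in(0,\beta)$.

Let $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon-\eta$. For small $\eta,\sigma$ and for $(\delta,\omega)$ in a compact subset of $(0,\infty)^2$, we define three branches.
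\begin{itemize}
\item $\sA$ starts at a centre, with $g(0)=(1-x,x)G_A(0)$ and $m(0)=1$.
\item $\sB$ starts at a centre, with $g(0)=(1+x,-x)G_B(0)$ and $m(0)=\omega$.
\item $\sC$ leaves $\sA$ at $s=\alpha$ and takes away the fraction $\eta\delta$ of $T$. Its initial slope is $g'(\alpha-)+(-y,y)$. It ends on $\sB$ at a point $\beta'$ near $\beta$.
\end{itemize}
Here $y$ and $\beta'$ are determined by the continuity of $g$ at the end of $\sC$. Indeed, if $\eta=\sigma=0$, then $G=G_A$ on $\sC$ for every $y$, which gives $\beta'=\beta$ as a simple root. Moreover $g_2=hG_A$ on $\sC$, where
\begin{equation}\label{eq:link}
s^2T_AG_A^2\,h'\ \text{is constant},\qquad h(\alpha)=x,\qquad h'(\alpha)=y/G_A(\alpha),
\end{equation}
and $T_A$ belongs to $G_A$. The requirement $h(\beta)=-x$ is a nondegenerate linear equation for $y$. It makes the constant in~\eqref{eq:link} negative, say equal to $-c_0$. By the implicit function theorem, $y$ and $\beta'$ are smooth functions of $(\eta,\sigma)$.

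Beyond $\alpha$ and $\beta'$, we continue $\sA$ and $\sB$ according to Definition~\ref{def:net}(i). For $\eta=\sigma=0$ they carry $(1-x,x)G_A$ and $(1+x,-x)G_B$. In general they therefore exist slightly beyond $z_A$ and $z_B$, depend smoothly on all parameters, and satisfy $|sG|<1/2$, as does $\sC$.

\begin{lemma}\label{lem:host}
Let $\sigma=0$, and end $\sA$ and $\sB$ at the zeros of $G$ near $z_A$ and $z_B$. For every small $\eta>0$ there are $\delta_0,\omega_0>0$ such that, at $(\delta,\omega)=(\delta_0,\omega_0)$:
\begin{enumerate}[(i)]
\item the two end values of $g_2$ vanish, and their Jacobian with respect to $(\delta,\omega)$ is invertible;
\item the integrals $\rho_j=\int_{\sA\cup\sB\cup\sC}g_jGk_{\varepsilon_j}s^2m\dd s$ satisfy $\rho_2<0<\rho_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Wronskian $J=s^2T(g_1g_2'-g_2g_1')$ vanishes at the centres, is conserved at the vertices and satisfies $J'=-\eta g_1g_2s^2m$. On $\sC$ it equals $-\eta\delta c_0+O(\eta^2)$ by~\eqref{eq:link}. Its end values $J_A$, $J_B$ vanish for $\eta=0$. So $J_A/\eta$ and $J_B/\eta$ are smooth in $(\eta,\delta,\omega)$, and at $\eta=0$ they equal
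\[
\delta c_0-x(1-x)N_A\qquad\text{and}\qquad \omega x(1+x)N_B-\delta c_0 .
\]
These affine functions have the nondegenerate common zero
\[
\delta=\frac{x(1-x)N_A}{c_0}>0,\qquad\omega=\frac{(1-x)N_A}{(1+x)N_B}>0,
\]
which persists for small $\eta$. At the ends we have $g_1=-g_2$, so $J=-s^2TG'g_2$ with $G'\ne0$. This proves (i). Assertion (ii) follows since, as $\eta\to0$,
\[
\rho_1\to(1-x)N_A(R_A+R_B),\qquad \rho_2\to xN_A\Big(R_A-\frac{1-x}{1+x}R_B\Big).\qedhere
\]
\end{proof}

From now on such an $\eta<\varepsilon/2$ is fixed, small enough that both ends lie in $(4,z_B+1)$, with that of $\sA$ first.

\begin{proposition}\label{prop:exist}
For every small $w>0$ there is $\sigma(w)\in(0,w]$ such that a network exists for each $\sigma\in[0,\sigma(w)]$. It satisfies $\tau\le2$. It contains a branch $\sP$, running from a centre with $m(0)=1$ to the end of the tail and without vertices in $[0,4]$, such that, uniformly in $\sigma$,
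\[
g=O(w)\ \text{ on }\sP,\qquad g=O(1)\ \text{ and }\ m=O(w)\ \text{ off }\sP .
\]
Off $\sP$ we have $s\le z_B+1$.
\end{proposition}

\begin{proof}
Put $\kappa=\eta/4$, fix $s_*\ge\max(z_B+2,10/\kappa)$, and let
\[
Q=\{u\in\mathbb R^2\colon |u_j+\varepsilon_j|\le\kappa,\ j=1,2\}\subset(-1/2,0)^2 .
\]

\emph{Step 1: the part $s\le s_*$.} Multiply $m$ and $T$ by $w$ on $\sA$, $\sB$ and $\sC$; this does not affect $g$. Let $\sP$ start at a third centre with $g(0)=v\in\mathbb R^2$ small and $m(0)=1$. End $\sA$ at the point near $z_A$ at which its value of $G$ equals that of $\sP$. Add its values of $T$ and $Tg'$ to those of $\sP$, and continue $\sP$. Then do the same with $\sB$. Given $u\in Q$, we impose four equations on $(\delta,\omega,v)$:
\begin{enumerate}[(a)]
\item $g_2$ is continuous at the two new vertices;
\item $s_*g_j'(s_*)=u_jg_j(s_*)$ for $j=1,2$.
\end{enumerate}
They depend smoothly on $(u,w,\sigma)$. For $w=\sigma=0$ they are solved by $(\delta_0,\omega_0,0)$, and the Jacobian there is block triangular, because for $w=0$ the branch $\sP$ does not depend on $(\delta,\omega)$. One diagonal block is invertible by Lemma~\ref{lem:host}(i). The other is diagonal, with entries
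\[
D_j=s_*\psi_{\varepsilon_j}'(s_*)-u_j\psi_{\varepsilon_j}(s_*)>0,
\]
since the linearization of~\eqref{eq:sys2} at $g=0$ is the equation of $\psi_{\varepsilon_j}$. By the implicit function theorem and the compactness of $Q$, there is a solution which is smooth in $(u,w,\sigma)$, for $u\in Q$ and small $w,\sigma$.

For $w=0$, local uniqueness in (b) gives $v=0$. Hence $g=O(w)$ on $\sP\cap[0,s_*]$, and $g_j(s_*)/w$ is smooth in $(u,w,\sigma)$. For $\sigma=0$, integrating~\eqref{eq:green} over the graph yields
\[
s_*T(s_*)D_j\,g_j(s_*)=w\rho_j+O(w^2).
\]
By Lemma~\ref{lem:host}(ii) and continuity, there are thus $c_1,c_2>0$ such that, for all $u\in Q$ and all small $w>0$ and $\sigma\ge0$,
\begin{equation}\label{eq:signs}
0<s_*g_1(s_*)\le c_1w,\qquad -c_1w\le s_*g_2(s_*)\le-c_2w .
\end{equation}

\emph{Step 2: the tail.} Put $q_j=sg_j$, $q=q_1+q_2$ and $u_j=sg_j'/g_j$, so that $\tau=1+q+2\sigma s$. In the variable $t$, the equation for $g$ becomes the smooth autonomous system
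\begin{equation}\label{eq:auto}
\begin{gathered}
\dot s=\tau,\qquad \dot q_j=\frac{\tau(1+u_j)q_j}{s},\\
\dot u_j=u_j+\varepsilon_j-\sigma u_j-\frac{u_j+\tau u_j(1+u_j)+q}{s}.
\end{gathered}
\end{equation}
We start it from the values at $s_*$ found in Step~1, which are continuous functions of $u(0)\in Q$. As $\dot\tau$ is a smooth multiple of $\tau$, the function $\tau$ stays positive and $s$ increases.

As long as $u\in Q$, the relation $\mathrm d\log|q_j|=(1+u_j)\dd\log s$ and~\eqref{eq:signs} give
\begin{equation}\label{eq:tail}
|q_j|\le c_1w\,\frac s{s_*},\qquad q\le w\Big(c_1\Big(\frac s{s_*}\Big)^{a}-c_2\Big(\frac s{s_*}\Big)^{a+2\kappa}\Big),
\end{equation}
where $a=1-\varepsilon_1+\kappa$. The last bracket is bounded above for $s\ge s_*$ and tends to $-\infty$. So $q\le1/2$ if $w$ is small, and there is $S(w)>s_*$ at which the bound for $q$ is at most $-2$. Let
\[
\sigma(w)=\min\big(w,\ \kappa/2,\ 1/(4S(w))\big),\qquad 0\le\sigma\le\sigma(w).
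\]
Then $s$ cannot reach $S(w)$, where $\tau$ would be negative. Consequently $0<\tau\le2$ and $-3/2<q\le1/2$, and the solution stays in a compact set as long as $u\in Q$. Moreover, by~\eqref{eq:auto},
\[
|\dot u_j-(u_j+\varepsilon_j)|\le\frac\sigma2+\frac5{2s_*}\le\frac\kappa2 .
\]
Thus $u$ leaves $Q$ transversally whenever it reaches a side of $Q$. If every trajectory left $Q$, the exit point would be a continuous function of $u(0)$ which equals $u(0)$ on $\partial Q$. There is no retraction of a square onto its boundary. Hence some trajectory has $u(t)\in Q$ for all $t\ge0$.

Along this trajectory, $s$ increases to a limit $s_\infty\le S(w)$, and each $q_j$ is monotone and bounded. So $\tau$ converges, and its limit is zero because $\int\tau\dd t<\infty$. By~\eqref{eq:tail}, $g$ and $g_j'=u_jg_j/s$ are $O(w)$ on the tail, and $sG=q\le1/2$. Defining $T$ by~\eqref{eq:sys2} completes the network.
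\end{proof}

\begin{lemma}\label{lem:gauss}
For these networks, as $w\to0$, the functions $g_1$ and $g_2$ tend to zero in every $L^p(\mu)$ with $p<\infty$, and $F$ converges to $Z$ in law and with all moments.
\end{lemma}

\begin{proof}
By~\eqref{eq:sys2}, $m\to\me^{-s}$ uniformly on $\sP\cap[0,4]$. So the complement of $\sP$ has $\mu$-measure $O(w)$, which proves the first claim. From $\int_E\LL s^k\dd\mu=0$ we get
\begin{equation}\label{eq:moments}
(1-\sigma)\int_Es^k\dd\mu=\int_E\big(1+(k-1)\tau\big)s^{k-1}\dd\mu,\qquad k\ge1 .
\end{equation}
As $\tau\le2$, each moment of $s$ is bounded uniformly in $w$. Hence $\tau\to1$ in every $L^p$, and $\int_Es^k\dd\mu\to k!$ by induction. Circular symmetry gives the second claim.
\end{proof}

\subsection{Adjusting the numbering of the eigenvalues}

If $\sigma>0$, let $\KK=\LL+\sigma\partial_\varphi^2$ on the product of $E$ with a further circle $\{\varphi\}$. If $\sigma=0$, let $\KK=\LL$. In both cases $\KK$ is ergodic and has compact resolvent. Put $\lambda=1+\sigma$. The functions $F\me^{\mi\varphi}$ and $F^2g_0\me^{2\mi\varphi}$, read with $\varphi=0$ if $\sigma=0$, show that $\lambda$ and $2\lambda$ are eigenvalues of $-\KK$. The next lemma serves only to meet the literal wording of~\cite[Definition~4.1]{Cam15}.

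\begin{lemma}\label{lem:count}
For small $w$, the network can be modified, without changing the joint law of $F$ and $g$, so that $\lambda=\lambda_p$ and $2\lambda=\lambda_{2p}$ for $\KK$ and some $p$.
\end{lemma}

\begin{proof}
Let $r\le5/2$. Replace the segment $[0,r]$ of $\sP$ by two copies, each carrying half of $m$. The result is a network with the same law of $(F,g)$. Splitting functions into even and odd parts under the exchange of the copies, we see that the spectrum of $-\LL$ gains exactly the Dirichlet eigenvalues $\nu_1(r)<\nu_2(r)\le\dots$ of the disc $\{s\le r\}$. The operation can be repeated in one of the copies with any smaller $r$. The function $\nu_1$ is continuous and strictly decreasing, and it tends to infinity as $r\to0$.

In the Ornstein--Uhlenbeck case $G=\sigma=0$, we claim that $\nu_1(5/2)<2/3$ and $\nu_2(5/2)>2$. We use Sturm comparison. The radial solution for the value $2/3$ is $M(-\frac13,1;s)\le1-s/3-s^2/18$, which has a zero before $5/2$. The radial solution for the value $2$ is $1-s$, which has only one zero. The solution with angular frequency one for the value $2$ is $F\,M(-\frac12,2;s)$. Consecutive nonconstant coefficients of this series have ratio $(n-\frac12)/((n+1)(n+2))\le1/8$, so that
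\[
M(-\tfrac12,2;s)\ge1-\frac{s/4}{1-s/8}>0\qquad\text{for }s\le5/2 .
\]
Higher frequencies have larger eigenvalues, and the claim follows. By the min-max principle, there is a fixed $\nu_0<2/3$ such that $\nu_1(5/2)<\nu_0$ and $\nu_2(5/2)>2\lambda$ for all small $w$.

Let $n(t)$ be the number of distinct eigenvalues of $-\KK$ in $(0,t]$. We have to make $\Delta=2n(\lambda)-n(2\lambda)$ vanish. In $(0,2\lambda]$, a doubling with $\nu=\nu_1(r)$ adds only the values $\nu+\sigma k^2$, $k\ge0$, and these are all new except for finitely many $\nu$. If $\nu<\nu_0$, then $\Delta$ increases by one for $\sigma=0$, and for small $\sigma>0$ by at least
\[
\sigma^{-1/2}\big(2\sqrt{\lambda-\nu}-\sqrt{2\lambda-\nu}\big)-1>0 .
\]
If $\nu$ lies just below $2\lambda$, then $\Delta$ decreases by exactly one. So we use doublings of the first kind until $\Delta\ge0$, and then doublings of the second kind until $\Delta=0$.
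\end{proof}

\section{Counterexamples for complex Gaussian approximation}\label{s:main}

We can now show that the second term in~\eqref{eq:campese} is indispensable, even for a single eigenfunction.

\begin{theorem}\label{thm:exact}
There are an ergodic symmetric Markov diffusion generator $\LL$ with compact resolvent on a branched surface, an index $p$ with $\lambda_p=1$ and $\lambda_{2p}=2$, and a chaotic eigenfunction $F\in\ker(\LL+\Id)$ such that:
\begin{enumerate}[(i)]
\item $F$ is circularly symmetric, $\int_E|F|^2\dd\mu=1$ and $\Gamma(F,F)=1$;
\item $F$ is bounded and $\int_E|F|^4\dd\mu>2$; in particular, $F$ is not Gaussian;
\item $\Gamma(F,\overline F)$ is a sum of two eigenfunctions with eigenvalues in $(-2,0)$.
\end{enumerate}
In {\rm(iii)}, two cannot be replaced by one.
\end{theorem}

\begin{proof}
Take $\sigma=0$ and a small $w$ in Proposition~\ref{prop:exist}, and apply Lemma~\ref{lem:count} and Proposition~\ref{prop:gen}. Only the moments remain to be computed. By~\eqref{eq:moments} we have $\int_E|F|^2\dd\mu=1$. The same identity and the orthogonality of the three eigenfunctions $F^2g_j$ give
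\[
\int_E|F|^4\dd\mu=2+\int_E|F|^4G\dd\mu=2+\sum_{j=1}^2\frac1{\varepsilon_j}\int_E|F^2g_j|^2\dd\mu>2 .
\]
The last assertion is Proposition~\ref{prop:one}.
\end{proof}

By Lemma~\ref{lem:gauss}, this example is close to a Gaussian. For $\sigma>0$, the squares of $F$ stay strictly inside the range permitted by Definition~\ref{def:chaos}. This leaves room for a slowly moving phase, which produces examples far from any Gaussian.

\begin{theorem}\label{thm:limit}
There are ergodic symmetric Markov diffusion generators $\KK_n$ with compact resolvent, each with an eigenvalue $-\lambda_{p_n}$ such that $\lambda_{2p_n}=2\lambda_{p_n}$, whose corresponding eigenspaces contain the following circularly symmetric functions.
\begin{enumerate}[(i)]
\item The components of a chaotic vector $(F_{1,n},F_{2,n})$ with covariance $\Id_2$. Each component converges to $Z$ in law and with all moments, but $|F_{1,n}|=|F_{2,n}|$ for all $n$.
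\item A chaotic eigenfunction $H_n$ with $\int|H_n|^2\dd\mu=1$ such that
\[
\Gamma(H_n,-\KK_n^{-1}H_n)\to1\qquad\text{and}\qquad\big|\Gamma(\overline H_n,-\KK_n^{-1}H_n)\big|\to1\qquad\text{in }L^2 .
\]
It converges in law to $Y\me^{\mi\Theta}$, where $Y$ is real standard Gaussian and $\Theta$ is an independent uniform angle.
\end{enumerate}
The ratio of $\lambda_{p_n}$ to the spectral gap of $\KK_n$ tends to infinity. Both sequences can also be realized for a single ergodic generator with compact resolvent and with eigenvalues tending to $-\infty$. They are then chaotic in the sense of Definition~\ref{def:chaos}, but the relation $\lambda_{2p_n}=2\lambda_{p_n}$ is no longer asserted.
\end{theorem}

\begin{proof}
Let $w_n\to0$ and $\sigma=\sigma(w_n)>0$, and let $\KK_n=\LL+\sigma\partial_\varphi^2$ be given by Lemma~\ref{lem:count}. Its spectral gap is at most $\sigma$. By~\eqref{eq:moments}, $\int|F|^2\dd\mu=1/(1-\sigma)$. Put $X=\sqrt{2(1-\sigma)}\,\re F$ and
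\[
F_{1,n}=\sqrt{1-\sigma}\,F\me^{\mi\varphi},\qquad F_{2,n}=\sqrt{1-\sigma}\,F\me^{-\mi\varphi},\qquad H_n=X\me^{\mi\varphi}.
\]
These are normalized eigenfunctions with eigenvalue $-(1+\sigma)$. A product of two of them or of their conjugates is a combination of $F^2$, $|F|^2$ and $\overline F^2$, multiplied by $1$ or $\me^{\pm2\mi\varphi}$. By Proposition~\ref{prop:gen}, the eigenvalues of $-\KK_n$ occurring in it are at most
\[
2(1-\sigma)+4\sigma=2(1+\sigma).
\]
This is the chaos property, and (i) follows from Lemma~\ref{lem:gauss}.

By~\eqref{eq:real}, \eqref{eq:gamma} and Lemma~\ref{lem:gauss}, $\Gamma(X,X)\to1$ in $L^2$, and $X$ converges to $Y$ with all moments. Assertion (ii) now follows from
\[
\Gamma(H_n,H_n)=\Gamma(X,X)+\sigma X^2,\qquad\Gamma(H_n,\overline H_n)=\big(\Gamma(X,X)-\sigma X^2\big)\me^{2\mi\varphi}.
\]

Finally, multiply $\KK_n$ by the constant which makes its spectral gap equal to $n$. This affects neither the chaos property nor the expressions in (ii). The sum of the rescaled generators, acting on the product of the state spaces, is an ergodic symmetric diffusion generator. For $\mathcal A_0$ we take the smooth functions of finitely many elements of the algebras of the factors. Eigenfunctions with eigenvalues in $[-k,0]$ depend only on the first $k$ factors, so the resolvent is compact.
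\end{proof}

\begin{remark}\hfill
\begin{enumerate}[(i)]
\item Let $Z_1,Z_2$ be independent copies of $Z$. Testing with the $1$-Lipschitz function $\big||z_1|-|z_2|\big|/\sqrt2$ shows that, for every $n$,
\[
d_W\big((F_{1,n},F_{2,n}),(Z_1,Z_2)\big)\ge\frac1{\sqrt2}\operatorname{E}\big||Z_1|-|Z_2|\big|>0,
\]
and the total variation distance equals one. The refinement of~\cite[Theorem~4.6]{Cam15} with only non-mixed moments, which is indicated there for the Ornstein--Uhlenbeck generator, therefore has no analogue that is uniform over ergodic generators. The real parts of $F_{1,n}$ and $F_{2,n}$ give a real example of the same kind.
\item Since $|\Gamma(H,\overline H)|\le\Gamma(H,H)$ for every $H$, the second limit in Theorem~\ref{thm:limit}(ii) is the largest one compatible with the first. On Wiener chaos it would be zero by Proposition~\ref{prop:wiener}, even for unbounded orders.
\item Let $\pi$ be the projection onto the eigenspace for twice the eigenvalue of $F_{j,n}$. Then $\pi(F_{j,n}^2)=(1-\sigma)F^2g_0\me^{\pm2\mi\varphi}$. By Lemma~\ref{lem:gauss},
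\[
\int\pi(F_{j,n}^2)\,\pi(\overline F_{k,n}^2)\dd\mu-2\Big(\int F_{j,n}\overline F_{k,n}\dd\mu\Big)^2\to0\qquad\text{for all }j,k .
\]
So the additional hypothesis of~\cite[Proposition~4.9]{Cam15} holds, both as printed ($j=k$) and in its mixed form. That proposition lets the eigenvalues vary with $n$, and it therefore fails if chaos is understood as in Definition~\ref{def:chaos}. There is no conflict with~\cite[Proposition~3.5]{CNPP16}, where the eigenvalues are fixed.
\end{enumerate}
\end{remark}

\end{document}
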